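# Exact separable-assisted capacities of reset channels, and the two-way capacity of two-Pauli channels to all orders in the noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the quantum capacity assisted by separable operations, and by completely PPT-preserving operations, for a family that we call reset channels. Up to unitaries, the family contains every qubit channel with two Kraus operators and every two-Pauli channel with error probability $p\le 1/2$. Both capacities equal the Shannon capacity of an associated classical channel, with an exponential strong converse. The value is $\log(1+(1-\gamma)\gamma^{\gamma/(1-\gamma)})$ for amplitude damping and $1-h(p)$ for two-Pauli channels.

For two-Pauli channels we also treat local operations and classical communication (LOCC). We show that the two-way quantum and secret-key capacities are $1-h(p)-O(p^k)$ as $p\to0$, for every $k$. The protocol uses the errors on some pairs to compute on the errors of other pairs without revealing them. We do not determine the LOCC capacities exactly.

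## 1 Introduction

Let $\mathcal N$ be a quantum channel from Alice to Bob and let $\mathcal O$ be a class of bipartite channels. An $\mathcal O$-assisted protocol starts from a product state, uses $\mathcal N$ a total of $n$ times, and applies an operation from $\mathcal O$ before and after each use. Its fidelity is $F=\operatorname{tr}(\rho\,\Phi_K)$, where $\rho$ is the final state and $\Phi_K$ is the maximally entangled state of Schmidt rank $K$. The capacity $Q_{\mathcal O}(\mathcal N)$ is the supremum of the rates $\frac1n\log K$ achievable with $F\to1$.

We consider three classes. The first is LOCC. The second, SEP, consists of the channels with product Kraus operators. The third, PPT, consists of the channels that remain completely positive under conjugation by the partial transpose. Writing $Q_{\rm key}$ for the LOCC-assisted secret-key capacity, we have
$$Q_{\rm LOCC}\le Q_{\rm SEP}\le Q_{\rm PPT},\qquad Q_{\rm LOCC}\le Q_{\rm key}.$$

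These capacities are known for dephasing and erasure channels, where hashing meets the relative entropy bound [2, 4, 6]. This argument fails for two of the next simplest channels.

The first is amplitude damping. Berta and Wilde [8], Fang and Fawzi [9], and Fawzi and Fawzi [1] developed computable upper bounds that apply to its PPT-assisted capacity. At damping $\gamma=1/2$, the best bound in [1] is $0.534$, while the reverse coherent information is $0.272$.

The second is the *two-Pauli channel*, a Pauli channel in which one of the three errors never occurs. If its total error probability is $p\le1/2$, all the capacities are at most $1-h(p)$ [4, 5, 6]. When the two errors are equally likely, hashing gives only $1-h(p)-p$. Adaptive refinements of hashing [10, 11] reduce this gap.

**Contributions.** In Section 2 we associate quantum channels $\mathcal N_{q,\kappa}$ to each classical channel $W$ that either transmits its input or replaces it by an independent symbol. We call them reset channels, and we write $C(W)$ for the Shannon capacity of $W$.

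- We prove in Section 3 that for every reset channel
$$Q_{\rm SEP}=Q_{\rm PPT}=C(W),\qquad Q_{\rm key}\le C(W),$$
with an exponential strong converse at rate $C(W)$ (Theorem 3.1). This covers amplitude damping, every other qubit channel with two Kraus operators, and two-Pauli channels with $p\le1/2$.
- We prove in Section 4 that for every $k$ there is a constant $c_k$ such that all two-Pauli channels with $p\le 1/2$ satisfy
$$1-h(p)-c_kp^k\le Q_{\rm LOCC}\le Q_{\rm key}\le 1-h(p)$$
(Theorem 4.3). The constants from our proof are very large, so this is a statement about the limit $p\to0$.
- For every $p<1/2$, we show that the Choi state of a two-Pauli channel contributes arbitrarily close to $1-h(p)$ ebits under LOCC when it is distilled together with suitable rank-two Bell-diagonal states (Proposition 4.2).

Section 5 gives closed forms and the corresponding statements for states.

The main new ingredients are the protocols. Our converse uses the $\#$ Rényi divergence and its chain rule from [1]. It also runs many replicas of an adaptive protocol in parallel, as in [13]. Pirandola [12] recently improved the LOCC converse for amplitude damping using excitation sectors, and we claim no novelty for the upper bound in that case. A general relation between two-way capacities and state distillation is studied in [14]. The closest achievability result is that of Barber and Pirandola [15], who determine PPT-assisted capacities of bosonic Gaussian channels. Our LOCC protocol builds on the combination of breeding and local measurement in [10] and on Beaver's multiplication triples [16]. The idea that noise enables secure computation goes back to Crépeau and Kilian [17].

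### 1.1 Notation

All spaces are finite dimensional, logarithms are in base $2$, and $h$ is the binary entropy. We write $J^{\mathcal N}$ for the unnormalized Choi operator, with input system $X$ and output system $Y$. The distillable entanglement under $\mathcal O$ is $E_{\mathcal O}$, and $E_R^\infty$ is the regularized relative entropy of entanglement. The type of a string is its empirical distribution. For a classical channel $W$ and $\alpha>1$, we set
$$C_\alpha(W)=\min_\nu\max_x D_\alpha\big(W(\cdot|x)\,\|\,\nu\big).$$
Taking for $\nu$ the capacity-achieving output distribution shows that $C_\alpha(W)\to C(W)$ as $\alpha\downarrow1$.

## 2 Reset channels and the $\#$ Rényi divergence

Let $q_0,\dots,q_{d-1}\ge0$ satisfy $\lambda:=1-\sum_yq_y\ge0$, and put
$$W(y|x)=\lambda\,\delta_{xy}+q_y,\qquad w_x=W(x|x).$$
For $\kappa\in[0,1]$, the *reset channel* $\mathcal N_{q,\kappa}$ on $\mathbb C^d$ acts by
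$$|x\rangle\langle x|\mapsto\sum_yW(y|x)\,|y\rangle\langle y|,\qquad |x\rangle\langle x'|\mapsto\sqrt{w_xw_{x'}}\,|x\rangle\langle x'|+\kappa\sqrt{q_xq_{x'}}\,|x'\rangle\langle x|\quad(x\ne x').$$

For $\kappa=1$, its Kraus operators are $\sum_x\sqrt{w_x}|x\rangle\langle x|$ and $\sqrt{q_y}|y\rangle\langle x|+\sqrt{q_x}|x\rangle\langle y|$ for $x<y$. The channel $\mathcal N_{q,0}$ is the average of $V^*\mathcal N_{q,1}(V\cdot V^*)V$ over diagonal unitaries $V$, and $\mathcal N_{q,\kappa}=\kappa\mathcal N_{q,1}+(1-\kappa)\mathcal N_{q,0}$. Hence one use of $\mathcal N_{q,1}$ simulates $\mathcal N_{q,\kappa}$ by LOCC.

**Proposition 2.1.** *Up to unitaries at the input and output, the following are reset channels:*

*(i) the amplitude damping channel, with $q=(\gamma,0)$;*

*(ii) every qubit-to-qubit channel with at most two Kraus operators;*

*(iii) every two-Pauli channel with error probability $p\le1/2$, with $q=(p,p)$.*

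*Proof.* Part (i) is immediate.

For (ii), the normal form in [18] has one diagonal and one antidiagonal Kraus operator. Diagonal unitaries at the input and output, together with phases of the Kraus operators, make all four entries nonnegative. Let $W$ be the transition matrix in the computational basis. After flipping the output if necessary, $W(0|1)+W(1|0)\le1$. Take $q=(W(0|1),W(1|0))$ and $\kappa=1$.

For (iii), a Clifford conjugation makes $p_Z=0$ and $p_X\ge p_Y$. Choose $\kappa$ with $\kappa p=p_X-p_Y$. ∎

We next recall what we need from [1]. For $\alpha>1$,
$$D^\#_\alpha(\rho\|\sigma)=\tfrac1{\alpha-1}\log\inf\{\operatorname{tr}A:\ A\ge0,\ \rho\le\sigma\#_{1/\alpha}A\}.$$
Here $\#_{1/\alpha}$ is the weighted geometric mean, which equals $\sigma^{1-1/\alpha}A^{1/\alpha}$ for commuting operators. The following facts are Propositions 3.2 and 3.4, Theorem 4.1 and Proposition 4.5 of [1].

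(a) $D^\#_\alpha$ satisfies data processing and equals $D_\alpha$ on commuting states. It is at least the sandwiched divergence, and hence at least the relative entropy.

(b) The associated channel divergence is
$$D^\#_\alpha(\mathcal N\|\mathcal M)=\tfrac1{\alpha-1}\log\inf\{\|\operatorname{tr}_YA\|_\infty:\ A\ge0,\ J^{\mathcal N}\le J^{\mathcal M}\#_{1/\alpha}A\}.$$

(c) For all states $\rho,\sigma$ on the input and a reference system,
$$D^\#_\alpha\big((\mathrm{id}\otimes\mathcal N)(\rho)\,\|\,(\mathrm{id}\otimes\mathcal M)(\sigma)\big)\le D^\#_\alpha(\rho\|\sigma)+D^\#_\alpha(\mathcal N\|\mathcal M).$$

## 3 Capacities with separable and PPT assistance

**Theorem 3.1.** *Every reset channel satisfies $Q_{\rm SEP}=Q_{\rm PPT}=C(W)$ and $Q_{\rm key}\le C(W)$. Moreover, every PPT-assisted protocol with $n$ uses of the channel satisfies, for all $\alpha>1$,*
$$F\le 2^{-\frac{\alpha-1}{\alpha}\left(\log K-nC_\alpha(W)\right)}.\tag{1}$$

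We prove the two directions in turn.

### 3.1 The upper bound

The numerical bounds in [1] compare $\mathcal N^{\otimes m}$ with a tensor power. We compare it with a correlated channel, for which the program in (b) has an explicit feasible point.

**Lemma 3.2.** *Let $\mathcal N=\mathcal N_{q,1}$, and let $T\le(m+1)^d$ be the number of types of strings of length $m$. There is an entanglement-breaking channel $\mathcal M_m$ such that, for all $\alpha>1$,*
$$D^\#_\alpha(\mathcal N^{\otimes m}\|\mathcal M_m)\le mC_\alpha(W)+\tfrac{3\alpha-1}{\alpha-1}\log T.$$

*Proof.* For symbols $x,y$, let $z(x,y)\in\mathbb F_2^d$ be the sum of the unit vectors indexed by $x$ and $y$. Extend $z$ to strings position by position. The values of $z$ label the Kraus operators, so
$$J^{\mathcal N^{\otimes m}}=\sum_z|v_z\rangle\langle v_z|,\qquad |v_z\rangle=\sum_{z(x,y)=z}\sqrt{W^m(y|x)}\,|x,y\rangle .$$
Partition the pairs of strings into classes $\omega=(a,b,z)$, according to the type $a$ of $x$, the type $b$ of $y$, and $z(x,y)$.

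We claim that $W^m(y|x)$ has a constant value $W_\omega$ on each class. The string $z$ determines the set $S$ on which $x$ and $y$ differ. For each symbol, it also determines the sum of the numbers of occurrences in $x_S$ and $y_S$. The difference of these two numbers is determined by $a-b$. So $\omega$ determines the symbol counts of $y_S$ and $y_{S^c}$, and these determine $W^m(y|x)$.

Let $|u_\omega\rangle=\sum_{(x,y)\in\omega}|x,y\rangle$. These vectors are orthogonal. Since $y$ and $z$ determine $x$,
$$\operatorname{tr}_Y|u_\omega\rangle\langle u_\omega|=\sum_{(x,y)\in\omega}|x\rangle\langle x|.\tag{2}$$

Let $R$ be the distribution that picks a uniform type and then a uniform string of that type. Write $R_\omega$ for the value of $R(y)$ on $\omega$, and define
$$J^{\mathcal M_m}=\sum_\omega R_\omega|u_\omega\rangle\langle u_\omega|.$$
By (2), $\mathcal M_m$ is trace preserving. For fixed $a,b$, the vector $\sum_z|u_{(a,b,z)}\rangle$ is a product vector. Average its rank-one operator over conjugations by $V\otimes V$, where $V$ is a tensor product of $m$ independent random diagonal sign matrices. The result is $\sum_z|u_{(a,b,z)}\rangle\langle u_{(a,b,z)}|$. Thus $J^{\mathcal M_m}$ is separable, and $\mathcal M_m$ is entanglement breaking.

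Each $|v_z\rangle$ is a sum of at most $T^2$ vectors $\sqrt{W_\omega}|u_\omega\rangle$. By the Cauchy–Schwarz inequality,
$$J^{\mathcal N^{\otimes m}}\le\sum_\omega T^2W_\omega|u_\omega\rangle\langle u_\omega|=J^{\mathcal M_m}\#_{1/\alpha}A,\qquad A=\sum_\omega(T^2W_\omega)^\alpha R_\omega^{1-\alpha}|u_\omega\rangle\langle u_\omega|.\tag{3}$$
Every distribution $\nu$ on symbols satisfies $\nu^m(y)\le T\,R(y)$. With (2), this gives
$$\|\operatorname{tr}_YA\|_\infty=T^{2\alpha}\max_x\sum_yW^m(y|x)^\alpha R(y)^{1-\alpha}\le T^{3\alpha-1}\,2^{(\alpha-1)mC_\alpha(W)}.$$
The lemma follows from (b). ∎

*Proof of the upper bounds in Theorem 3.1.* By the simulation in Section 2, we may assume $\kappa=1$. Take a PPT-assisted protocol with final state $\rho$, and run $m$ independent copies of it in step. Tensor products of PPT operations are PPT operations. So this is a PPT-assisted protocol with $n$ uses of $\mathcal N^{\otimes m}$ and final state $\rho^{\otimes m}$.

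Replace each use of $\mathcal N^{\otimes m}$ by $\mathcal M_m$, and call the final state $\sigma$. An entanglement-breaking channel can be implemented by LOCC, so $\sigma$ has positive partial transpose. Therefore $\operatorname{tr}(\sigma\,\Phi_K^{\otimes m})\le K^{-m}$. We apply (a) to the test $\Phi_K^{\otimes m}$, and then (a) and (c) along the protocol:
$$m\log K+\tfrac{\alpha}{\alpha-1}\,m\log F\le D^\#_\alpha(\rho^{\otimes m}\|\sigma)\le nD^\#_\alpha(\mathcal N^{\otimes m}\|\mathcal M_m).$$
Dividing by $m$ and letting $m\to\infty$ proves (1). Letting $\alpha\downarrow1$ gives $Q_{\rm PPT}\le C(W)$.

Secret-key agreement is equivalent to the LOCC preparation of a private state. For a private state with $K$ key values, there is a test that every state passes with probability at least its fidelity to the private state, and that separable states pass with probability at most $1/K$ [7]. For an LOCC protocol, the state $\sigma$ above is separable. Tensor powers of private states are private, so the same argument gives $Q_{\rm key}\le C(W)$. ∎

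**Remark 3.3.** The bounds in [1] also allow operations that merely preserve the Rains set. Our proof needs the class of operations to be closed under tensor products, and we make no claim for that larger class.

### 3.2 A separable protocol

Fix an input distribution $\pi$ and put $P(x,y)=\pi(x)W(y|x)$. Let $\rho_\pi$ be the state obtained by sending half of $\sum_x\sqrt{\pi(x)}|x,x\rangle$ through $\mathcal N_{q,\kappa}$. We use only the matrix entries
$$\langle x,y|\rho_\pi|x,y\rangle=P(x,y),\qquad\langle x,x|\rho_\pi|x',x'\rangle=\sqrt{P(x,x)P(x',x')}.\tag{4}$$

**Proposition 3.4.** *We have $E_{\rm SEP}(\rho_\pi)\ge I(X:Y)_P$.*

*Proof.* We first describe a random code. Put each of the $n$ positions in a set $S$ independently with probability $1-\lambda$. For $i\in S$, draw $\xi_i\sim\pi$ and $\eta_i\sim q/(1-\lambda)$ independently. Write $U=(S,\xi,\eta)$. On the positions outside $S$, draw $K$ independent words $c_1,\dots,c_K$ with i.i.d. letters of law $\pi$. Set
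$$x_k=(\xi,c_k),\qquad y_k=(\eta,c_k).$$
The key property of this code is
$$(x_k,y_k)\sim P^n,\qquad (x_k,y_l)\sim P_X^n\times P_Y^n\quad(k\neq l).\tag{5}$$
Indeed, at each position the second pair has law $\lambda\pi(x)\pi(y)+\pi(x)q_y=P_X(x)P_Y(y)$.

We now restrict the code to one joint type $t$. Let $\mathcal T_t$ be the set of pairs of that type, and assume $p_t:=P^n(\mathcal T_t)>0$. Let $\imath(t)$ be the value of $\log\frac{P^n(x,y)}{P_X^n(x)P_Y^n(y)}$ on $\mathcal T_t$. Put $p_t(U)=\Pr[(x_1,y_1)\in\mathcal T_t\mid U]$.

Define a law $\mu_t$ on codes as follows. Reweight $U$ by the density $p_t(U)^2/\mathbb E\,p_t(U)^2$. Given $U$, draw the words independently, each conditioned on $(x_k,y_k)\in\mathcal T_t$. By permutation invariance, each $(x_k,y_k)$ is uniform on $\mathcal T_t$.

For $k\ne l$, the law of $(U,c_k,c_l)$ under $\mu_t$ is the original law conditioned on an event of probability $\mathbb E\,p_t(U)^2\ge p_t^2$. By (5),
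$$\mu_t(x_k=x,\ y_l=y)\le P_X^n(x)P_Y^n(y)/p_t^2.\tag{6}$$
The left side vanishes unless $x$ and $y$ have the marginal types of $t$.

For a code, let $A=\sum_k|k\rangle\langle x_k|$ and $B=\sum_k|k\rangle\langle y_k|$. Repeated words are allowed. Define
$$\Lambda_t(\cdot)=\frac{|\mathcal T_t|}{K}\,\mathbb E_{\mu_t}\big[(A\otimes B)\cdot(A\otimes B)^*\big].$$
Since $A^*A\otimes B^*B=\sum_{k,l}|x_k,y_l\rangle\langle x_k,y_l|$, the operator $\Lambda_t^*(I)$ is diagonal. We separate the terms $k=l$ and use (6) for the others:
$$\langle x,y|\Lambda_t^*(I)|x,y\rangle\le\mathbf 1[(x,y)\in\mathcal T_t]+K\,2^{-\imath(t)}/p_t.\tag{7}$$

The pairs $(x_k,y_k)$ and $(x_l,y_l)$ agree on $S$, and $x_k=y_k$ outside $S$ for every $k$. By (4),
$$\langle x_k,y_k|\rho_\pi^{\otimes n}|x_l,y_l\rangle=\sqrt{P^n(x_k,y_k)P^n(x_l,y_l)}=p_t/|\mathcal T_t|.$$
Summing over $k$ and $l$ gives
$$\operatorname{tr}\big(\Phi_K\,\Lambda_t(\rho_\pi^{\otimes n})\big)=p_t.\tag{8}$$

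There are at most $\tau=(n+1)^{d^2}$ joint types. Call $t$ good if $p_t\ge1/(n\tau)$ and $\imath(t)\ge\log K+2\log(n\tau)$. By (7), the map
$$\Lambda=(1+1/n)^{-1}\sum_{t\text{ good}}\Lambda_t$$
is trace nonincreasing. The operator $I-\Lambda^*(I)$ is diagonal in a product basis. We can therefore complete $\Lambda$ to a separable channel by adding Kraus operators proportional to $|1\rangle\langle x|\otimes|1\rangle\langle y|$.

By (8), the fidelity of this channel is at least
$$(1+1/n)^{-1}\Big(\Pr_{P^n}\big[\imath\ge\log K+2\log(n\tau)\big]-1/n\Big).$$
By the law of large numbers, this tends to $1$ at every rate below $I(X:Y)_P$. ∎

Choosing $\pi$ to achieve $C(W)$ gives $Q_{\rm SEP}\ge C(W)$ and completes the proof of Theorem 3.1.

## 4 Capacities with LOCC assistance

Up to local unitaries, the Choi state of a two-Pauli channel is
$$\rho=(1-p)\,\Phi_2+p\,\tau,\tag{9}$$
where $\tau$ is a Bell-diagonal state supported on the span of $|01\rangle$ and $|10\rangle$. We regard each pair as carrying an error bit $e$, which equals $1$ when the pair is in the state $\tau$.

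Learning all the error bits costs $h(p)$ ebits per pair, and discarding the faulty pairs costs a further $p$. Suppose instead that a pair is measured at a moment when its conditional error probability is $1/2$. The measurement destroys one pair but yields one full bit of information, so it causes no extra loss. We will arrange that almost every faulty pair is measured at such a moment.

### 4.1 Queries and measurements

Consider $N$ independent pairs $\rho_1,\dots,\rho_N$ of the form (9), with error probabilities $p_s$ and error string $e\in\mathbb F_2^N$. A pair is *correctable* if its state $\tau$ is $(|01\rangle+|10\rangle)/\sqrt2$, since a known error can then be undone by a bit flip.

A *strategy* is a finite decision tree whose leaves determine $e$. It has two kinds of steps:

- a *query* returns a chosen parity $v\cdot e$;
- a *measurement* of a pair $s$ that has not yet been measured returns $e_s$.

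Its *loss* is
$$\Delta=\mathbb E\Big[\sum_{\text{measurements}}\big(1-h(\theta)\big)+\#\{s:\ e_s=1,\ s\text{ neither measured nor correctable}\}\Big],$$
where $\theta$ is the probability of outcome $1$ given the history. The next lemma is the accounting behind [3, 10].

**Lemma 4.1.** *If $E_{\rm LOCC}(\bigotimes_s\rho_s)>0$, then every strategy satisfies*
$$E_{\rm LOCC}\Big(\bigotimes_s\rho_s\Big)\ge\sum_s\big(1-h(p_s)\big)-\Delta.$$

*Proof.* We may assume that the right side is positive. For a measurement, both parties measure the pair in the computational basis and compare results. To learn a parity, they apply bilateral CNOT gates from the relevant pairs onto an extra ebit, and then measure that ebit. Each pair is supported on basis vectors $|x,y\rangle$ with $x+y=e_s$, so this leaves the pairs undisturbed. Pairs that were already measured are omitted, as their bits are known.

Run the strategy on $M$ independent copies, one node of the tree at a time. The $M'$ copies that reach a given query node have i.i.d. answers, with some parameter $\theta$. By linear source coding, $M'h(\theta)+o(M)$ parities determine all these answers with probability tending to $1$.

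The ebit cost per copy is therefore $\mathbb E\sum_{\text{queries}}h(\theta)+o(1)$. By the chain rule for entropy,
$$\mathbb E\sum_{\text{queries}}h(\theta)=\sum_sh(p_s)-\mathbb E\sum_{\text{measurements}}h(\theta).$$
At the end, each unmeasured pair that is error-free or correctable gives one ebit. Subtracting the cost gives the stated net rate.

The procedure borrows $O(M)$ ebits. We distill them once from $O(M)$ copies and then run the procedure $M_0$ times, paying for each later run with the output of the previous one. Letting $M\to\infty$ and then $M_0\to\infty$ makes the initial cost negligible. ∎

### 4.2 Distillation together with correctable pairs

Correctable pairs supply noise that neither party knows. This noise can be used to move a conditional probability to exactly $1/2$.

**Proposition 4.2.** *Let $\rho$ be as in (9) with $0<p<1/2$, and put $\beta=p/(1-p)$. Let $\sigma_i$ be the correctable pair whose error probability $p_i$ has odds $\beta^{2^{i-1}}$. Then, for every $j\ge1$,*
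$$1-h(p)-\beta^{2^j}\le E_{\rm LOCC}(\rho\otimes\sigma_1\otimes\dots\otimes\sigma_j)-E_{\rm LOCC}(\sigma_1\otimes\dots\otimes\sigma_j)\le1-h(p).$$

*Proof.* Hashing and the subadditive relative entropy bound [2, 4, 5] give $E_{\rm LOCC}(\bigotimes_i\sigma_i)=\sum_i(1-h(p_i))>0$. They also give the upper bound.

Let $e$ and $e_i$ be the error bits of $\rho$ and $\sigma_i$. Query $e+e_1,\dots,e+e_j$ in order, and stop at the first answer $1$. After $i-1$ answers $0$, the odds of $e=1$ are $\beta^{2^{i-1}}$. An answer $1$ at step $i$ therefore makes $e$ uniform, and we then measure $\rho$. Finally, query all remaining bits.

The pair $\rho$ is faulty and unmeasured only if $e=e_1=\dots=e_j=1$. This has probability at most $\beta^{2^j}$. Apply Lemma 4.1. ∎

### 4.3 Distillation at low noise

When $p$ is small, the position of an error carries about $\log(1/p)$ bits. Its leading bits can be revealed at little risk, so they can first serve as the unknown noise.

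**Theorem 4.3.** *For every $k$ there is a constant $c_k$ such that every two-Pauli channel with error probability $p\le1/2$ and Choi state $\rho$ satisfies*
$$1-h(p)-c_kp^k\le E_{\rm LOCC}(\rho)\le Q_{\rm LOCC}\le Q_{\rm key}\le1-h(p).$$

*Proof.* Only the first inequality needs proof. Fix an even integer $t\ge5k$. Implicit constants may depend on $t$. By enlarging $c_k$, we may assume that $p$ is positive and sufficiently small. Then $E_{\rm LOCC}(\rho)>0$ by hashing, and it suffices to build a strategy with loss $O(p^{t/5})$ per pair.

*Step 1: blocks and cells.* Let $m=\lceil\log^2(1/p)\rceil$. Let $L$ be the largest integer with $m4^L\le p^{-1/2}$, and put $n=m4^L\lceil1/p\rceil$. Then
$$L=\Theta(\log(1/p)),\qquad n=\Theta(p^{-3/2}).$$
Take $B$ blocks of $n$ pairs. For $\ell=0,\dots,L$, divide each block into *level-$\ell$ cells* of size $m4^\ell$, so that each cell of positive level is a union of four cells of the level below. A cell is odd or even according to its number of errors.

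The strategy has stages $i=1,\dots,B-L$. At the start of stage $i$, the history is equivalent to the following data:

> all error bits of the blocks before block $i$, and, for each $\ell=0,\dots,L$, the parities of the level-$\ell$ cells of block $i+\ell$.

Initial queries establish this for $i=1$. The steps of stage $i$ will involve only the bits of block $i$ and the level-$(\ell-1)$ parities of block $i+\ell$, for $1\le\ell\le L$. We end the stage by querying all of these, together with the level-$L$ parities of block $i+L+1$ if it exists. This restores the property for stage $i+1$, whatever happened during stage $i$.

The last $L$ blocks are simply queried, with loss at most $Ln$. From now on we consider one stage.

*Step 2: multiplication triples.* A *hidden bit* is an affine function of $e$ whose coefficients are determined by the history. Sums of hidden bits are hidden bits, and a query opens a hidden bit.

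Take an odd level-$\ell$ cell of block $i+\ell$, with $\ell\ge1$. Let $s_{00},s_{01},s_{10},s_{11}$ be the parities of its four subcells, and form the hidden bits
$$a=s_{10}+s_{11},\qquad b=s_{01}+s_{11},\qquad c=s_{11}.$$
Put $f=0$ if one subcell is odd and $f=1$ if three are. In both cases $(a,b)$ is the index of the exceptional subcell, and
$$c=ab+f.$$
By symmetry, $(a,b)$ is uniform and independent of $f$. A subcell is odd with prior probability $\vartheta\le\sqrt p/4$, so
$$\Pr[f=1]=\frac{\vartheta^2}{\vartheta^2+(1-\vartheta)^2}\le p.$$
Given the history at the start of the stage, the triples of different cells are independent of each other and of block $i$.

Each level-$\ell$ cell is odd with probability at least $m4^\ell p/2$, independently of the other cells in use. By the Chernoff bound, at least $Lnp/4$ triples are available, except with probability $e^{-\Omega(np)}$.

*Step 3: computing on hidden bits.* To multiply hidden bits $x$ and $y$, we follow [16] and use fresh triples $(a_j,b_j,c_j)$ for $j=0,\dots,2t$. Open $x_j=x+a_j$ and $y_j=y+b_j$. Then
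$$g_j:=c_j+y_ja_j+x_jb_j+x_jy_j=xy+f_j$$
is a hidden bit. Open the $2t+1$ bits $g_0+g_j=f_0+f_j$ and add their majority to $g_0$. The result is the hidden bit $xy+\operatorname{maj}(f_0,\dots,f_{2t})$. It differs from $xy$ with probability $O(p^{t+1})$.

The opened bits $x_j,y_j$ are masked by fresh uniform bits, and the other opened bits depend only on the $f_j$. They therefore give no information about block $i$ or about earlier wires of the computation. The bit $a$ of a fresh triple also provides a hidden uniform coin.

We can thus evaluate any randomized Boolean circuit on parities of block $i$ and open its output. This uses $O(1)$ triples per gate or coin.

*Step 4: processing block $i$.* In this step, cells have level $0$. By Lemma A.1, the errors in a set of $s$ pairs can be listed by a circuit of size $(\log s)^{O(1)}$ acting on parities, provided there are at most $t$ of them.

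Apply this circuit to each odd cell separately, and once to the union of all even cells. Open only the numbers of errors in the cells. For the even cells, this means opening the sorted list of the cell indices of the errors.

Next treat the cells one at a time. Let $S$ be the set of unmeasured pairs in the current cell, and let $w$ be the number of errors among them. While $0<w<|S|$, perform the following round.

1. List the errors in $S$ by the circuit, and draw a hidden fair coin.
2. On heads, select a uniform faulty pair $u\in S$. On tails, select a uniform error-free pair $u\in S$. Both cases are computed within one circuit.
3. Open only $u$, measure that pair, and update $S$ and $w$.

A round needs hidden uniform integers in ranges of sizes $w$ and $|S|-w$. We sample them by rejection, opening only whether each attempt is in range. Each attempt succeeds with probability at least $1/2$. These flags are independent of the errors and of the accepted values.

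If the triples run out, or if an output has an invalid form, we go directly to the final queries of the stage.

*Step 5: an ideal run.* On the same probability space, define an ideal run of the stage. In it, every multiplication returns the correct product, and the announced error counts are the true ones. The ideal run stops if these counts exceed $t$ in an odd cell or in the union of the even cells. It also stops if the triples run out. Both stopping conditions are determined by its history.

Every measurement in the ideal run is exactly unbiased given its history. Indeed, by Step 3 the bits opened inside multiplications can be ignored. Given the counts, the error sets of the cells are independent uniform subsets of the given sizes. In a round, $u$ is then uniform on $S$ for either value of the coin. The coin is therefore independent of $u$, and it equals $e_u$. Given $u$ and $e_u$, the remaining errors again form a uniform subset of $S\setminus\{u\}$. The claim follows by induction.

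The real and ideal runs coincide, and measure every faulty pair of the block, unless one of four events occurs in the ideal run.

- *A majority vote fails.* There are at most $n$ triples, so this has probability $O(np^{t+1})$.
- *An odd cell, or the union of the even cells, has more than $t$ errors.* There are then $t/2$ disjoint couples of errors, each lying within one cell. This has probability at most $(nmp^2)^{t/2}=O(p^{t/5})$.
- *A cell reaches $w=|S|>0$.* Extend its sequence of fair coins to length $m-1$ if necessary. These $m-1$ coins must contain fewer than $t$ heads. Over all cells, this has probability at most $nm^t2^{1-m}$, which is smaller than any power of $p$.
- *The triples run out.* By Chernoff bounds, except with probability $e^{-\Omega(np)}$, the block has at most $2np$ errors, at most $8np$ rounds take place, and there are at most $64np$ sampling attempts. The number of triples needed is then at most
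$$O(np)\,(\log m)^{O(1)}+(\log n)^{O(1)}=o(Lnp),$$
because $\log m=O(\log\log(1/p))$. This is less than the supply found in Step 2.

The total probability of these events is $\delta=O(p^{t/5})$.

*Step 6: the loss.* The expected number of unmeasured errors in the block is at most $n\delta$.

Fix $j\le n$. On a history that leads to a $j$-th measurement in the real run, let $\theta_j$ be the conditional probability of outcome $1$, and put $\chi=\operatorname{sign}(1-2\theta_j)$. Put $\chi=0$ on all other histories. The variable $\chi\cdot(-1)^{\text{outcome}}$ has mean $0$ in the ideal run. Its mean in the real run is therefore at most $2\delta$, which says
$$\mathbb E\big[\,|1-2\theta_j|\,;\ \text{a $j$-th measurement occurs}\big]\le2\delta.$$
Since $1-h(\theta)\le|1-2\theta|$, the loss of the stage is at most $3n\delta$. Lemma 4.1 now gives
$$E_{\rm LOCC}(\rho)\ge1-h(p)-3\delta-L/B.$$
Letting $B\to\infty$ completes the proof. ∎

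## 5 Applications

### 5.1 The amplitude damping channel

For amplitude damping, $W$ is the Z-channel. Theorem 3.1 and the formula for its Shannon capacity give the following.

**Corollary 5.1.** *For the amplitude damping channel with $0<\gamma<1$,*
$$Q_{\rm SEP}=Q_{\rm PPT}=\log\big(1+(1-\gamma)\,\gamma^{\gamma/(1-\gamma)}\big).$$

The table compares this value with the three-copy upper bound of [1].

| $\gamma$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| Upper bound of [1] | 0.889 | 0.706 | 0.534 | 0.350 | 0.133 |
| $Q_{\rm SEP}=Q_{\rm PPT}$ | 0.763 | 0.504 | 0.322 | 0.177 | 0.055 |

Any smaller upper bound on $Q_{\rm LOCC}$ must use a property of LOCC that separable operations lack.

### 5.2 Distillable entanglement of states

**Corollary 5.2.** *For every reset channel and every input distribution $\pi$,*
$$E_{\rm SEP}(\rho_\pi)=E_{\rm PPT}(\rho_\pi)=E_R^\infty(\rho_\pi)=I(X:Y)_P.$$

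*Proof.* We have $E_{\rm SEP}\le E_{\rm PPT}\le E_R^\infty$ [4]. By Proposition 3.4, it remains to bound $E_R^\infty$ from above. The state for general $\kappa$ arises from the state for $\kappa=1$ by random local diagonal unitaries, so we may take $\kappa=1$.

The probability $\pi^m(x)$ is constant on each class $\omega$. Multiplying the coefficients in (3) by it turns $J^{\mathcal M_m}$ into a separable state $\sigma_m$, and turns $A$ into a feasible point for $D^\#_\alpha(\rho_\pi^{\otimes m}\|\sigma_m)$. Using $P_Y^m\le T\,R$, we obtain
$$D^\#_\alpha(\rho_\pi^{\otimes m}\|\sigma_m)\le mD_\alpha(P\|P_X\times P_Y)+\tfrac{3\alpha-1}{\alpha-1}\log T.$$
Apply (a), divide by $m$, let $m\to\infty$, and then let $\alpha\downarrow1$. ∎

In particular, separable operations attain the bound $1-h(p)$ of [4, 5] for every Bell-diagonal state of rank at most three whose largest eigenvalue is $1-p\ge1/2$. Amplitude damping with $\gamma=1/2$ and $\pi(1)=2/3$ gives the two-qubit marginal of the W state, up to a local flip. For this state, all the quantities in Corollary 5.2 equal $\log3-4/3$.

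## 6 Discussion

We have shown that separable operations attain the regularized relative entropy bound for reset channels. For two-Pauli channels, LOCC attains it up to a term smaller than every power of the noise.

Several questions remain. The first is whether the remainder in Theorem 4.3 is zero. Our strategy reveals exact parities of finite cells, and a cell can run out of error-free pairs, so its loss is positive. By Proposition 4.2, a positive gap at any $p<1/2$ would make $E_{\rm LOCC}$ strictly superadditive on products of Bell-diagonal states.

The second is whether LOCC attains the value in Corollary 5.1. The method of Section 4 does not apply directly, because the positions of the damping errors are correlated with the strings held by Alice and Bob.

Finally, both protocols need full coherence between the vectors $|x,x\rangle$. They do not determine the capacities of the depolarizing channel or of amplitude damping at positive temperature.

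## A Syndrome decoding by small circuits

The proof of Theorem 4.3 uses the following standard fact about BCH codes.

**Lemma A.1.** *For integers $t\ge1$ and $s\ge2$, there are a linear map $H$ on $\mathbb F_2^s$ and a Boolean circuit of size polynomial in $t$ and $\log s$ with the following property. Whenever $e$ has weight at most $t$, the circuit maps $He$ to the sorted list of the nonzero positions of $e$.*

*Proof.* Label the positions by distinct nonzero elements $\zeta_u$ of $\mathbb F_{2^r}$, where $r=\lceil\log(s+1)\rceil$ and $\zeta_u$ has the binary expansion of $u$ as its coordinates. Let $He$ consist of the power sums $\sum_ue_u\zeta_u^j$ for $1\le j\le2t$. These are $\mathbb F_2$-linear in $e$.

If $e$ has weight at most $t$, the Berlekamp–Massey algorithm [19] recovers the polynomial $\prod_{u:\,e_u=1}(1-\zeta_uz)$ from these sums. In characteristic two, its roots can be found deterministically in time polynomial in $t$ and $r$ [20]. Inverting and sorting the roots gives the list. A deterministic polynomial-time algorithm can be implemented by a circuit of polynomial size. ∎
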